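\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ron}{\bar r_{\rm on}}
\newcommand{\roff}{\bar r_{\rm off}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information with Compound Poisson Battery Recharges: A Sharp Factor of Two Between Online and Offline Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting sensor with a battery of $B$ units spends one unit on each status update, which is delivered instantly and without error. We ask how much lower its long term average {\it age of information} could be if it knew all future energy arrivals. For Poisson arrivals carrying independent, identically distributed integer amounts, we prove that the gain is at most a factor of {\it two}, for every battery size and every distribution of the amounts. An explicit online threshold policy meets this guarantee. The constant cannot be lowered: it is approached as $B\to\infty$ when every arrival fills the battery. Full recharges are also the worst case in an absolute sense, as their optimal policy is exactly minimax among integer arrival processes with a given lower bound on the conditional harvesting rate. Finally, for integer arrivals modulated by an observed $m$-state Markov chain, the worst case gain is of order $\min\{m,B\}$, and for the penalty $(\text{age})^p$ with compound Poisson arrivals it tends to $(1+p)^p/\Gamma(1+p)$ as $B\to\infty$.
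\end{abstract}

\section{Introduction}

A sensor powered by harvested energy must keep a destination informed, and can store only a limited amount of energy. An {\it offline} sensor knows when energy will arrive, so it can empty its battery just before a recharge and ration it through a long dry period. An {\it online} sensor has to hedge between the two. We determine the worst case cost of this hedging in terms of age of information, the time since the latest update \cite{kaul,survey}.

For throughput, offline policies are characterized in \cite{jingP2P,kayaEmax}. On the online side, \cite{shaviv} shows that full recharges are the least favorable arrivals for a fixed fraction policy, which leads to universal approximation guarantees, and \cite{maximin} finds a maximin optimal policy. Reference \cite{lookahead} interpolates between the two settings by a lookahead window, and points out that they have rarely been compared outside asymptotic regimes. Comparisons of this type are called prophet inequalities in optimal stopping \cite{krengel}. They also appear in resource procurement \cite{poc} and in the tracking of Brownian paths \cite{lifshits}.

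For age of information, offline scheduling is studied in \cite{elif15}, and online scheduling with an infinite battery in \cite{elif15,yates15}. Reference \cite{wu} solves the online problem for a unit battery and gives an asymptotically optimal policy for large batteries and single-unit arrivals. The work closest to ours is that of Arafa, Yang and Ulukus \cite{source}, who find the optimal online policy for any battery size when Poisson arrivals fill the battery. Single-unit Poisson arrivals are solved in \cite{journal,elif19}. These results cover the two extremes of the recharge size. To our knowledge, no sharp comparison with the offline optimum has been given for general recharges.

In this work, the amounts carried by the Poisson arrivals have an arbitrary distribution on the positive integers. Our main result, Theorem~\ref{thm_main}, gives an explicit integral $L$, depending on the arrival law and the battery size, for which the optimal offline and online ages satisfy
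\begin{align}
L\leq\roff\leq\ron\leq2L. \nonumber
\end{align}
The proof compares the offline sensor with a family of reservoirs drained at constant speeds, and then builds an online threshold policy from the same family. The model of \cite{source} turns out to be extremal in two ways. It shows that the factor $2$ is sharp as $B\to\infty$, and for every $B$ it has the largest online age at a given harvesting rate (Theorem~\ref{thm_rbr}). Section~\ref{sec_ext} treats Markov sources, non-integer amounts and power penalties, and shows that no universal constant exists once the source has memory.

We use several classical tools. The function $w_x$ below is a normalized scale function of a finite dam \cite{kyprianou}. The moment inequalities we apply to it come from the theory of distributions with increasing failure rate average \cite{barlow}. The use of convexity in the battery level in Theorem~\ref{thm_rbr} follows the idea of \cite{shaviv,maximin}.

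\section{System Model and Problem Formulation}

The battery size $B\geq1$ is an integer. At time $0$ the battery is full and the age is zero. An update uses one unit of energy and resets the age $a(t)$ to zero; otherwise the age grows at unit rate. An arrival of $k$ units moves the battery level from $b$ to $(b+k)\wedge B$, where $\wedge$ denotes the minimum. An update at an arrival instant takes place after the arrival. A schedule is feasible if the battery level $\mathcal{E}(t)$ is never negative.

Unless stated otherwise, arrivals are {\it compound Poisson}: they occur at rate $\nu>0$ and carry independent copies of an amount $K\in\{1,\dots,B\}$. Larger amounts have the same effect as $B$. We write $\nu_k\triangleq\nu\,\mathbb{P}(K=k)$. The model of \cite{source} is $K=B$.

Let $A(\cdot)$ and $N(\cdot)$ be the energy arriving and the number of updates in a time interval. Every feasible schedule satisfies
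\begin{align} \label{eq_nec}
N(s,t)\leq B+A(s,t),\quad s<t.
\end{align}
Conversely, a schedule is feasible if
\begin{align} \label{eq_suf}
N[s,t]\leq B+A(s,t],\quad s\leq t,
\end{align}
because $\mathcal{E}(t)=B+A(s,t]-N[s,t]$ when $s$ is the last time up to $t$ at which an arrival filled the battery, or $0$ if there is none.

Let $r(T)\triangleq\int_0^Ta(t)dt$. We compare two versions of
\begin{align}
\inf\ \limsup_{T\to\infty}\frac1T\E[r(T)].
\end{align}
In $\roff$, the infimum is over feasible schedules that may depend on the entire arrival process. In $\ron$, it is over causal, possibly randomized, feasible policies. A {\it threshold policy} with thresholds $\theta_1,\dots,\theta_B>0$ updates as soon as $a(t)\geq\theta_{\mathcal{E}(t)}$, where $\theta_0\triangleq\infty$.

For a function $V(b,a)$ that is continuously differentiable in $a$, define
\begin{align}
\mathcal{D}V(b,a)\triangleq a+\partial_aV(b,a)+\sum_k\nu_k\big[V((b+k)\wedge B,a)-V(b,a)\big].
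\end{align}
Under any online policy, Dynkin's formula gives
\begin{align} \label{eq_dynkin}
\E\big[r(T)+V(\mathcal{E}(T),a(T))\big]-V(B,0)=\E\int_0^T\mathcal{D}V\,dt+\E\sum\big[V(b-1,0)-V(b,a)\big],
\end{align}
where the sum is over the states $(b,a)$ from which updates are sent in $[0,T]$. This remains true if the $\nu_k$ are bounded predictable intensities $\nu_k(t)$. In particular, a threshold policy has $\E[r(T)]\leq\rho T$ for all $T$ if some $V$ satisfies:
\begin{itemize}
\item[(V1)] $V$ attains its minimum at $(B,0)$;
\item[(V2)] $V(b,a)=V(b-1,0)$ whenever $a\geq\theta_b$;
\item[(V3)] $\mathcal{D}V(b,a)\leq\rho$ whenever $0<a<\theta_b$, for $0\leq b\leq B$.
\end{itemize}

\section{Full Battery Recharges}

We begin with the solution of \cite{source}. Put $f_0\triangleq\infty$ and
\begin{align} \label{eq_f}
f_j\triangleq\lambda+e^{-\lambda}-\tfrac12\lambda^2-e^{-f_{j-1}},\quad1\leq j\leq B.
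\end{align}
By induction, $f_j$ decreases with $j$. We have $f_B>\lambda$ at $\lambda=0$ and $f_B<\lambda$ at $\lambda=1$, so $f_B=\lambda$ for some $\lambda=\lambda_B\in(0,1)$, which we now fix. It is shown in \cite{source} that $f_1,\dots,f_B$ are optimal thresholds when $K=B$ and $\nu=1$, and that they achieve age $\lambda_B$. The following theorem recovers this, and shows that the same thresholds work under any other arrivals with the same harvesting rate.

\begin{theorem} \label{thm_rbr}
(i) For $K=B$ and $\nu=1$, we have $\roff\leq1/B$ and
\begin{align} \label{eq_lam}
\frac{2}{B+3+\ln B}\leq\ron=\lambda_B\leq\frac{2}{B+1}.
\end{align}
(ii) Suppose amounts $k\in\{1,\dots,B\}$ arrive with bounded predictable intensities satisfying $\sum_kk\nu_k(t)\geq\mu>0$ at all times. Then the thresholds $Bf_b/\mu$ achieve an average age of at most $B\lambda_B/\mu<2/\mu$. No online policy guarantees less than $B\lambda_B/\mu$ over this class.
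\end{theorem}

\begin{Proof}
By rescaling time, assume $\mu=B$. Define
\begin{align}
U(b,a)\triangleq\int_\lambda^{f_b}\left(1\wedge e^{a-s}\right)ds,\qquad V(b,a)\triangleq\lambda-\tfrac12\left((\lambda-a)^+\right)^2+U(b,a).
\end{align}
Then $U(b,a)=V(b,a)-V(B,a)\geq0$, and (V1) holds. For $b\geq1$, $V(b,a)$ is nondecreasing in $a$ and equals $f_b$ for $a\geq f_b$, while $V(b-1,0)=f_b$ by (\ref{eq_f}). Thus (V2) holds, and no update decreases $V$. For $a<f_b$ we have $\partial_aU=U-(a-\lambda)^+$. It follows that, for all $(b,a)$,
\begin{align} \label{eq_hjb}
a+\partial_aV-U=\lambda+(a-f_b)^+.
\end{align}
For full recharges at unit rate, the left side is $\mathcal{D}V$. Since $V(b,a)\leq a+2$ and $a(T)\leq\sqrt{2r(T)}$, (\ref{eq_dynkin}) shows that every online policy then has average age at least $\lambda$. This also proves the last claim of (ii).

Next, $V$ is convex in $b$. Indeed, for $0\leq b\leq B-2$, (\ref{eq_f}) gives $e^{-f_{b+1}}-e^{-f_b}=f_{b+1}-f_{b+2}$, and hence
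\begin{align}
V(b,a)-V(b+1,a)=\int_{f_{b+1}}^{f_b}e^{s\wedge a}e^{-s}ds\geq e^{f_{b+1}\wedge a}(f_{b+1}-f_{b+2})\geq V(b+1,a)-V(b+2,a).
\end{align}
Consequently $V(b,a)-V((b+k)\wedge B,a)\geq\frac kBU(b,a)$ for $1\leq k\leq B$. Under the assumption of (ii), $\mathcal{D}V$ is therefore at most the left side of (\ref{eq_hjb}). This gives (V3) with $\rho=\lambda$, and so proves the guarantee in (ii) and the equality in (\ref{eq_lam}).

To estimate $\lambda$, let $d(y)\triangleq1-y+y^2/2-e^{-y}$, which is increasing and lies in $[0,y^3/6]$ for $y\geq0$. Then $f_1=1-d(\lambda)\in[5/6,1]$ and $f_{j+1}=f_j-f_j^2/2+d(f_j)-d(\lambda)$. Since $f_j\geq\lambda$,
\begin{align}
f_j-\tfrac12f_j^2\leq f_{j+1}\leq1-e^{-f_j}\leq\frac{2f_j}{2+f_j},\quad1\leq j<B.
\end{align}
The upper bound gives $f_j\leq2/(j+1)$. The lower bound then gives $2/f_{j+1}\leq2/f_j+1+1/j$. Summing over $j$ proves (\ref{eq_lam}).

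Finally, call the time $\tau$ between consecutive recharges an {\it epoch}. An offline sensor can update at times $0,\tau/B,\dots,(B-1)\tau/B$ within each epoch. Its average age is $\E[\tau^2]/(2B\E[\tau])=1/B$.
\end{Proof}

With harvesting rate $\mu$, even an infinite battery cannot bring the age below $1/(2\mu)$, so Theorem~\ref{thm_rbr} implies $\ron\leq4\roff$ for compound Poisson arrivals. By (\ref{eq_lam}), no constant smaller than $4$ is possible against this benchmark. The sharp constant requires us to account for what the offline sensor itself loses to a finite battery.

\section{The General Case}

For $x>0$, let $w_x$ be the unique continuous solution of the linear Volterra equation
\begin{align} \label{eq_w}
w_x(z)=1+\nu x\,\E\int_{(z-K)^+}^zw_x(y)dy,\quad z\geq0,
\end{align}
and define $L(c)\triangleq\int_0^\infty dx/w_x(c)$. Our main result is the following.

\begin{theorem} \label{thm_main}
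For every $B\geq1$ and every compound Poisson arrival process with integer amounts,
\begin{align}
L(B+1)\leq\roff\leq\ron\leq2L(B+1).
\end{align}
The online policy with thresholds
\begin{align} \label{eq_theta}
\theta_b=2\left(\int_0^\infty x\,\frac{w_x(B-b)}{w_x(B+1)}\,dx\right)^{1/2},\quad1\leq b\leq B,
\end{align}
satisfies $\E[r(T)]\leq2L(B+1)T$ for all $T$. The supremum of $\ron/\roff$ over all battery sizes and all such processes equals $2$.
\end{theorem}

The proof uses three lemmas. For a capacity $c>0$, define
\begin{align}
g_x(v)\triangleq\frac{w_x(c-v)}{w_x(c)},\quad0\leq v\leq c.
\end{align}
One may think of $g_x(v)$ as the probability that a reservoir at level $v$, drained by one unit every $x$ time units, runs dry before it overflows. We only need the identity
\begin{align} \label{eq_g}
g_x(v)-g_x(c)=\nu x\,\E\int_v^{(v+K)\wedge c}g_x(y)dy,
\end{align}
which restates (\ref{eq_w}), and the following properties.

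\begin{lemma} \label{lem_shape}
Let $K$ be any positive random variable. Then $w_x(z)=\exp\left(x\int_0^z\eta_x(y)dy\right)$, where $\eta_x(z)\in(0,\nu]$ is nondecreasing in $x$ and nonincreasing in $z$. Consequently, for $0<s\leq1$ and $0<v\leq c$,
\begin{align} \label{eq_shape}
g_{sx}(v)\geq g_x(v)^s,\qquad g_x(sv)\geq g_x(v)^s,\qquad e^{-\nu xv}\leq g_x(v)<1,
\end{align}
and
\begin{align} \label{eq_cv}
\int_0^\infty x\,g_x(v)dx\leq\left(\int_0^\infty g_x(v)dx\right)^2<\infty.
\end{align}
\end{lemma}

\begin{Proof}
The integral term of (\ref{eq_w}) is $\nu x\int_0^z\mathbb{P}(K>y)w_x(z-y)dy$, so successive approximation shows that $w_x\geq1$ is nondecreasing. It is locally Lipschitz, with right derivative $w_x'(z)=\nu x\E[w_x(z)-w_x(z-K)\mathbf{1}_{K\leq z}]$. Hence $\eta_x\triangleq w_x'/(xw_x)$ takes values in $[0,\nu]$ and is a fixed point of
\begin{align}
(\mathcal{T}_x\eta)(z)\triangleq\nu\,\E\left[1-\mathbf{1}_{K\leq z}\exp\left(-x\int_{z-K}^z\eta(y)dy\right)\right].
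\end{align}
This operator preserves the range $[0,\nu]$, and $|\mathcal{T}_x\eta-\mathcal{T}_x\tilde\eta|(z)\leq\nu x\int_0^z|\eta-\tilde\eta|$. Its $n$th iterate starting from zero is therefore within $\nu(\nu xz)^n/n!$ of $\eta_x(z)$. Now $\mathcal{T}_x\eta$ is nondecreasing in both $x$ and $\eta$, and it is nonincreasing in $z$ whenever $\eta$ is. Both monotonicity claims thus hold for the iterates, and pass to the limit.

Suppose $z_0\triangleq\inf\{z:\eta_x(z)=0\}$ were finite. For every $z>z_0$, the equality $(\mathcal{T}_x\eta_x)(z)=0$ would force $K\leq z-z_0$ almost surely. This contradicts $K>0$, so $\eta_x>0$.

We now have $-\ln g_x(v)=x\int_{c-v}^c\eta_x(z)dz$. This is convex in $v$ and vanishes at $v=0$, and its ratio to $x$ is nondecreasing in $x$. This proves (\ref{eq_shape}). In particular $g_x(v)\leq g_1(v)^x$ for $x\geq1$, so $g_x(v)$ decays exponentially in $x$. Applying the first inequality of (\ref{eq_shape}) twice gives $g_x(v)g_y(v)\geq g_{x+y}(v)$. Integrating over $x,y>0$ gives (\ref{eq_cv}).
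\end{Proof}

For the rest of this section, $c=B+1$. The extra unit accounts for the fact that a recent update is itself a store of freshness.

\begin{lemma} \label{lem_off}
$\roff\geq L(B+1)$.
\end{lemma}

\begin{Proof}
Fix $x>0$. Consider a reservoir of capacity $c$ that starts full, receives the same arrivals as the sensor, and drains at rate $1/x$ whenever it is nonempty. Let $I_x(T)$ be the time it spends empty in $[0,T]$. We claim that, on every sample path, every feasible schedule satisfies
\begin{align} \label{eq_path}
\int_0^T\mathbf{1}_{a(t)\geq x}\,dt\geq I_x(T).
\end{align}
Cut $[0,T]$ at the arrivals that fill the reservoir, and take a piece in which it is empty for a positive time. Let $s$ be the start of the piece, and $t$ the end of its last empty period. During $(s,t)$ the reservoir goes from full to empty without overflow, so it is nonempty for exactly $x(c+A(s,t))$ time units. By (\ref{eq_nec}), the schedule has at most $B+A(s,t)$ updates in $(s,t)$. Each of these, and the latest reset of the age at or before $s$, keeps the age below $x$ for at most $x$ time units. The age is thus below $x$ for at most $x(c+A(s,t))$ time units in $(s,t)$. Summing over the pieces gives (\ref{eq_path}).

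Let $G(v)\triangleq x\int_v^cg_x(y)dy\in[0,xc]$. By (\ref{eq_g}), arrivals contribute $g_x(c)-g_x(v)$ to the drift of $G$ at reservoir level $v$. Draining contributes $g_x(v)$ if $v>0$. As $g_x(0)=1$, the total drift is $g_x(c)-\mathbf{1}_{v=0}$, and so $\E[I_x(T)]\geq g_x(c)T-xc$. The integral over $x$ of the left side of (\ref{eq_path}) is $r(T)$. Fatou's lemma now gives $\liminf_T\E[r(T)]/T\geq\int_0^\infty g_x(c)dx=L(c)$.
\end{Proof}

The online sensor has only $B$ units with which to compete against reservoirs of size $B+1$. The next lemma recovers the missing unit at the empty battery. It is the step that removes any dependence on $B$ from the constant.

\begin{lemma} \label{lem_bottom}
Let $Q_x\triangleq g_x(1)-\nu x\int_1^2g_x(v)dv$. Then $\int_0^\infty Q_x\,dx\geq1/(2\nu)$.
\end{lemma}

\begin{Proof}
Since $K\geq1$ and $c\geq2$, (\ref{eq_g}) at $v=1$ shows that $Q_x\geq0$. For $0<s\leq1$, the second and then the first inequality of (\ref{eq_shape}) give
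\begin{align}
g_x(1+s)\leq g_x(1)^{1+s}\leq g_x(1)\,g_{sx}(1).
\end{align}
Let $Y(x)\triangleq\int_0^xg_y(1)dy$. Integrating over $s$ yields $x\int_1^2g_x(v)dv\leq Y'(x)Y(x)$. Hence $Q_x\geq Y'(x)(1-\nu Y(x))^+$. By the last part of (\ref{eq_shape}), $Y(\infty)\geq1/\nu$. Therefore $\int_0^\infty Q_xdx\geq\int_0^{1/\nu}(1-\nu y)dy=1/(2\nu)$.
\end{Proof}

We can now prove Theorem~\ref{thm_main}.

\begin{Proof}
For $0<v\leq c$, define
\begin{align}
M(v)\triangleq2\int_0^\infty g_x(v)dx,\qquad P(v)\triangleq2\int_0^\infty x\,g_x(v)dx,
\end{align}
and let $\rho\triangleq M(c)=2L(c)$. Extend $P$ by $P(v)=P(c)$ for $v>c$. It is positive, continuous and nonincreasing. Put
\begin{align}
X(v)\triangleq\sqrt{2P(v)},\qquad F(v)\triangleq\int_v^cP(y)dy,
\end{align}
so that $F$ is decreasing, and negative for $v>c$. The thresholds (\ref{eq_theta}) are $\theta_b=X(b+1)$. By (\ref{eq_cv}), and by integrating (\ref{eq_g}) over $x$,
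\begin{align} \label{eq_key}
X(v)\leq M(v),\qquad\nu\E\big[F((v+K)\wedge c)-F(v)\big]=\rho-M(v),\qquad0<v\leq c.
\end{align}
We verify (V1)--(V3) for the function
\begin{align}
V(b,a)&\triangleq\inf_{0<\psi\leq1}\left\{F(b+2-\psi)+\frac{a^2}{2\psi}\right\}-\frac{a^2}2,\quad1\leq b\leq B, \label{eq_V}\\
V(0,a)&\triangleq F(2)+a/\nu.
\end{align}
Here $\psi$ can be read as the fraction of the next update's energy that is charged to the time already waited.

For all $b\geq0$ we have $V(b,a)\geq V(b,0)=F(b+2)\geq F(B+2)$, which is (V1). Let $b\geq1$ and $a>0$. The derivative in $\psi$ of the expression in braces is $\frac12\left(X(b+2-\psi)^2-a^2/\psi^2\right)$, which increases with $\psi$. If $a\geq\theta_b$, the minimum is at $\psi=1$, so $V(b,a)=F(b+1)=V(b-1,0)$. This is (V2).

If $0<a<\theta_b$, the minimizer is the unique $\psi\in(0,1)$ with $a=\psi X(b+2-\psi)$, and it depends continuously on $a$. Write $v\triangleq b+2-\psi$. The envelope theorem gives
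\begin{align} \label{eq_env}
a+\partial_aV(b,a)=a/\psi=X(v).
\end{align}
In particular, $\partial_aV$ tends to $0$ as $a\uparrow\theta_b$, and $V$ is continuously differentiable in $a$. We check (V3) in three cases.

1) $b=B$: Arrivals do not change the state, and $v>c$. Hence $\mathcal{D}V=X(c)\leq M(c)=\rho$.

2) $1\leq b<B$: Here $v<c$. After an arrival the level is $b'=(b+K)\wedge B$, and $b'+2-\psi\geq(v+K)\wedge c$. Using the same $\psi$ in (\ref{eq_V}) at level $b'$ gives $V(b',a)-V(b,a)\leq F((v+K)\wedge c)-F(v)$. By (\ref{eq_key}) and (\ref{eq_env}), $\mathcal{D}V\leq X(v)+\rho-M(v)\leq\rho$.

3) $b=0$: Taking $\psi=1$ gives $V(K,a)\leq F(K+1)$, where $K+1\leq c$. By (\ref{eq_key}) at $v=1$,
\begin{align}
\mathcal{D}V(0,a)\leq\frac1\nu+\nu\E\big[F(K+1)-F(2)\big]=\frac1\nu+\rho-M(1)+\nu\int_1^2P(v)dv=\rho+\frac1\nu-2\int_0^\infty Q_xdx,
\end{align}
which is at most $\rho$ by Lemma~\ref{lem_bottom}.

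Thus the policy (\ref{eq_theta}) has $\E[r(T)]\leq\rho T$. Together with Lemma~\ref{lem_off}, this proves the stated inequalities. By Theorem~\ref{thm_rbr}, full recharges have $\ron/\roff\geq2B/(B+3+\ln B)$, which tends to $2$.
\end{Proof}

The proof also explains why full recharges are extremal. The factor $2$ enters through (\ref{eq_cv}), which is an equality when $g_x(v)$ is exponential in $x$. This is the case when every arrival fills the reservoir.

\section{Markov Sources and Nonlinear Age} \label{sec_ext}

An {\it $m$-state source} is driven by an irreducible Markov chain $J(t)$ on $m$ states, which the online sensor observes causally. In state $i$, events leading to state $j$ occur at a constant rate, with $j=i$ allowed. Each event brings an independent nonnegative amount of energy whose law depends on $(i,j)$. The amounts need not be integers, and we assume that the long term harvesting rate is positive. The case $m=1$ is compound Poisson. In this section we also take $r(T)=\int_0^Ta(t)^pdt$ for some $p>0$, and set
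\begin{align}
\kappa_p\triangleq\frac{(1+p)^p}{\Gamma(1+p)},
\end{align}
so that $\kappa_1=2$.

\begin{theorem} \label{thm_markov}
Let $c=B$ if all amounts are integers. Otherwise, assume $B\geq2$ and let $c=B-1$. For every $m$-state source,
\begin{align}
\ron\leq\kappa_p\left(\frac{m(B+1)}{c}\right)^p\roff.
\end{align}
\end{theorem}

\begin{Proof}
Let $\ell_i(T)$ be the time spent in state $i$ up to $T$, and let $\pi_i\triangleq\lim_T\E[\ell_i(T)]/T$. On the clock $\ell_i$, started at the first visit to $i$, all the energy collected during an excursion from $i$ appears as one arrival. By the strong Markov property, the positive arrivals on this clock form a compound Poisson process in the time-changed filtration, for which $\ell_i(T)$ is a bounded stopping time. Let $w^i_x$ be its solution of (\ref{eq_w}), and let $L_i(z)\triangleq\int_0^\infty px^{p-1}dx/w_x^i(z)$.

For the offline bound, repeat the proof of Lemma~\ref{lem_off} with a reservoir of capacity $B+1$ that drains only while $J=i$, counting only time spent in state $i$. An update still keeps the age below $x$ for at most $x$ units of such time. The expected time in $[0,T]$ with $J=i$ and $a\geq x$ is therefore at least $\E[\ell_i(T)]/w_x^i(B+1)-x(B+1)$. Integrating against $px^{p-1}dx$ and using Fatou's lemma gives
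\begin{align} \label{eq_moff}
\roff\geq\sum_i\pi_iL_i(B+1).
\end{align}

For the online bound, fix $i$, and let $\nu$, $K$ and $g_x$ refer to its compound Poisson process and to capacity $c$. Define
\begin{align}
M(v)\triangleq\kappa_p\int_0^\infty px^{p-1}g_x(v)dx,\qquad P(v)\triangleq\kappa_p\int_0^\infty px^pg_x(v)dx,\qquad X_i\triangleq\left(\tfrac{p+1}pP\right)^{1/(p+1)},
\end{align}
and $F(v)\triangleq\int_v^cP(y)dy$. By (\ref{eq_g}), the identity in (\ref{eq_key}) holds with $\rho=\kappa_pL_i(c)$.

We claim that $X_i^p\leq M$. Given $v$, choose $\alpha>0$ with $\int_0^\infty x^{p-1}(g_x(v)-e^{-\alpha x})dx=0$, so that $M(v)=((p+1)/\alpha)^p$. Since $g_x(v)^{1/x}$ is nonincreasing in $x$, there is an $x_0$ with $(x-x_0)(g_x(v)-e^{-\alpha x})\leq0$ for all $x$. Multiplying by $x^{p-1}$ and integrating gives $\int x^pg_x(v)dx\leq\int x^pe^{-\alpha x}dx$. This says $X_i(v)\leq(p+1)/\alpha$, and proves the claim.

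The sensor keeps $m$ virtual batteries of capacity $c$, each starting full and receiving every arrival. Battery $i$ has level $v_i$ and drains at rate $1/X_i(v_i)$ while $J=i$. The last part of (\ref{eq_shape}) gives $X_i(v)\geq(p+1)/(\nu v)$, so $v_i$ is bounded away from zero on bounded time intervals. On the clock $\ell_i$, the sum of $X_i^p/(p+1)$ and the drift of $F(v_i)$ is
\begin{align}
\frac{X_i^p}{p+1}+\frac P{X_i}+\rho-M=X_i^p+\rho-M\leq\rho.
\end{align}
Since $F\geq F(c)=0$, optional stopping yields
\begin{align} \label{eq_virtual}
\E\int_0^T\mathbf{1}_{J(t)=i}\,\frac{X_i(v_i(t))^p}{p+1}\,dt\leq\kappa_pL_i(c)\,\E[\ell_i(T)].
\end{align}

Let $u\triangleq1/(mX_J(v_J))$ be the average of the $m$ drain rates. The sensor updates whenever $\int_0^tu$ reaches a positive integer. No virtual battery empties, so $\int_s^tu<c+A(s,t]$, and $N[s,t]<c+1+A(s,t]$. For both choices of $c$ this implies (\ref{eq_suf}), so the policy is feasible. On a gap of length $y$ between updates, including the first and last gaps in $[0,T]$, we have $\int u\leq1$. H\"older's inequality then gives $y^{p+1}\leq\int u^{-p}$. Hence $r(T)\leq\frac1{p+1}\int_0^Tu^{-p}dt$, and (\ref{eq_virtual}) gives $\ron\leq\kappa_pm^p\sum_i\pi_iL_i(c)$.

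Finally, let $\beta\triangleq(B+1)/c$. The two monotonicity properties in Lemma~\ref{lem_shape} give $w^i_x(\beta c)\leq w^i_{\beta x}(c)$, and thus $L_i(c)\leq\beta^pL_i(B+1)$. Comparing with (\ref{eq_moff}) finishes the proof.
\end{Proof}

Sources with full recharges again provide the lower bounds.

\begin{theorem} \label{thm_tight}
(i) For Poisson full recharges and any $p>0$, $\ron/\roff\to\kappa_p$ as $B\to\infty$.

(ii) Let $p=1$, and let $\Pi(m,B)$ be the supremum of $\ron/\roff$ over $m$-state sources with integer amounts. Then
\begin{align}
\frac{m\wedge B}{4}\leq\frac{(m+1)B}{2(m+B)}\leq\Pi(m,B)\leq\min\left\{2m\left(1+\frac1B\right),\,B+1\right\}.
\end{align}
\end{theorem}

\begin{Proof}
The upper bounds follow from Theorem~\ref{thm_markov}, except for $B+1$. For this one, update at every arrival of positive energy. A gap of length $y$ between such arrivals then costs $y^2/2$, while by (\ref{eq_nec}) it costs any schedule at least $y^2/(2(B+1))$.

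For the lower bounds, we use full recharges separated by i.i.d. epochs $\tau$ with finite moments of all orders. Equally spaced updates give
\begin{align} \label{eq_eq}
\roff\leq\frac{\E[\tau^{p+1}]}{(p+1)B^p\,\E[\tau]}.
\end{align}
Give the online sensor a free update at the start of each epoch. If the expected cost of every epoch, given the past, is at least $\gamma$, then $\ron\geq\gamma/\E[\tau]$ by Wald's argument, since the epoch containing $T$ has expected cost $o(T)$. An interval of length $y$ with $n$ updates in its interior costs at least $y^{p+1}/((p+1)(n+1)^p)$. Also, by H\"older's inequality,
\begin{align} \label{eq_holder}
\sum_{j=1}^q\frac{y_j^{p+1}}{(n_j+1)^p}\geq\frac{\left(\sum_jy_j\right)^{p+1}}{(B+q)^p}\quad\text{whenever}\quad\sum_{j=1}^qn_j\leq B.
\end{align}

For (i), take $\nu=1$, and consider $q=\lceil\sqrt B\rceil$ consecutive cells of length $\epsilon=B^{-1/4}$ from the start of an epoch. Let $n_j$ be the number of updates the policy would send inside cell $j$ if no recharge came. The epoch outlasts this cell with probability $e^{-j\epsilon}$, independently of the $n_j$. Apply (\ref{eq_holder}) with $y_j=\epsilon e^{-j\epsilon/(p+1)}$. Since $\sum_jy_j\to p+1$, we may take $\gamma=(1-o(1))(p+1)^p/B^p$. The right side of (\ref{eq_eq}) is $\Gamma(p+1)/B^p$, which proves (i).

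For (ii), fix $h>1$ and start the chain in state $1$. It stays in state $j$ for time $h^{j-1}Z_j$, where the $Z_j$ are independent unit exponentials. From $j<m$ it then moves to $j+1$, without energy, with probability $h^{-2}$. In all other cases it recharges the battery and restarts in state $1$. An epoch reaches state $j$ with probability $h^{-2(j-1)}$, and $\E[\tau^2]\to2m$ as $h\to\infty$. Let $n_j$ be the number of updates the policy would send during state $j$ if the epoch went through all $m$ states. Then $\sum_jn_j\leq B$. By causality, $n_j$ is the actual number whenever state $j$ is reached, and that event is independent of $(Z_j,n_j)$. By (\ref{eq_holder}), the expected cost of the epoch is at least
\begin{align}
\frac12\E\sum_{j=1}^m\frac{Z_j^2}{n_j+1}\geq\frac{\E\big[(\sum_jZ_j)^2\big]}{2(B+m)}=\frac{m(m+1)}{2(B+m)}\triangleq\gamma.
\end{align}
Hence $\ron/\roff\geq2B\gamma/\E[\tau^2]$, and letting $h\to\infty$ proves (ii).
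\end{Proof}

\section{Numerical Examples}

We evaluate Theorem~\ref{thm_main} for $K=B$ and $\nu=1$. Here $w_x(z)=e^{xz}$ for $z\leq B$, and $w_x(B+1)=e^{(B+1)x}-xe^x$. Expanding $1/w_x(B+1)$ in a geometric series gives
\begin{align}
L(B+1)=\sum_{n\geq0}\frac{n!}{((n+1)B+1)^{n+1}},\qquad\theta_b^2=4\sum_{n\geq0}\frac{(n+1)!}{(nB+b+1)^{n+2}}.
\end{align}
For large $B$, the policy thus waits about $2/(b+1)$ time units when it holds $b$ energy units. The first series and (\ref{eq_f}) give the following values.
\begin{center}
\begin{tabular}{c|ccc}
$B$ & $L(B+1)$ & $\ron=\lambda_B$ & $2L(B+1)$\\\hline
1 & 0.657 & 0.901 & 1.313\\
2 & 0.380 & 0.591 & 0.761\\
4 & 0.213 & 0.359 & 0.427
\end{tabular}
\end{center}
The policy can do much better than its guarantee. For $B=1$, its threshold is $\theta_1\approx1.20$ and its average age is about $0.92$, against the online optimum of $0.90$.

\section{Conclusions}

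For compound Poisson arrivals with integer amounts, a perfect energy forecast can at most halve the average age of information, whatever the battery size. The full recharge model of \cite{source} approaches this limit for large batteries, and for every battery size it is the exact worst case at a given harvesting rate. With an observed $m$-state source and integer amounts, the largest possible gain is of order $\min\{m,B\}$.

We have not determined the exact value of $\Pi(m,B)$ for fixed $m$ and $B$. For compound Poisson arrivals with non-integer amounts and $B\geq2$, our bound is $2(B+1)/(B-1)$, and we do not know whether it can be replaced by $2$. Sources whose state is hidden from the sensor also remain open.

\end{document}
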